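\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\KL}[2]{\mathcal D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\vn}{\bm n}
\newcommand{\pn}{\pi_{\vn}}
\newcommand{\pz}{\pi_Z}
\newcommand{\scZ}{\mathcal Z}
\newcommand{\scS}{\mathcal S}
\newcommand{\Ep}{\mathcal E_{\rm proj}}
\newcommand{\Es}{\mathcal E_r^\star}
\newcommand{\hV}{\widehat V^C}
\newcommand{\tV}{\widetilde V}
\newcommand{\hmu}{\widehat\mu_N}
\newcommand{\eps}{\varepsilon_N}

\title{Copula Active Subspaces without Hermite Truncation Error:\\ Exact Oracle Inequalities and the Minimax Exponent}
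\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Copula Active Subspaces (\textsc{Cas}) method of Chen and van Leeuwen represents the dependence in a $d$-dimensional noise law on a subspace of dimension $r$. Their bound on the KL error of the estimated subspace contains a Hermite truncation term, a regularization term and a log-Sobolev overestimate, which persist as the sample size $N$ grows. We remove all three by choosing the subspace to maximize a smoothed relative entropy of the projected normal scores. Its expected error exceeds the least error of any rank-$r$ subspace by $O(N^{-\rho}\log^2N)$, where $\rho=\min\{1/2,\,2/(r+2)\}$. We assume only that the score covariance is finite, and the constant is polynomial in $d$. For $d\ge\max\{2r,4\}$, every estimator has a worst-case excess of order at least $N^{-\rho}\log^{-3}N$. The upper bound extends, with the same remainder, to a full density estimate computed from one sample with estimated marginals. For the original \textsc{Cas} eigenvectors, with unrestricted interaction order and a nondegenerate fitted spectrum, we bound the error by a multiple of the least error plus $O_p(N^{-1})$.
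\end{abstract}

% =====================================================================
\section{Introduction}\label{sec:intro}

A Bayesian posterior computed with an estimated noise density $\widehat\pi_{\vn}$ has an average KL error of at most
\begin{equation}\label{eq:target}
\KL{\pn}{\widehat\pi_{\vn}},
\end{equation}
where $\pn$ is the true noise density. The \textsc{Cas} method \cite{CASI} builds $\widehat\pi_{\vn}$ from $d$ marginals and a copula factor that varies along $r$ directions. Chen and van Leeuwen \cite{CASII} split \eqref{eq:target} into three terms. At large sample sizes, the largest in their examples is the projection error $\Ep$, which is due to the choice of directions.

Their Stage-1 theorem \cite[Thm.~3.2]{CASII} concerns the leading eigenvectors $\hV$ of a fitted score covariance. It gives
\begin{equation}\label{eq:old}
\sqrt{2\Ep(\hV)}\le\|\scS-\scS_\Lambda\|_{L^2(\pz)}+\Bigl(\sum_{i>r}\lambda_i(C_\Lambda)\Bigr)^{1/2}+\bigl(O_p(N^{-1/2})+O(\tau)\bigr)^{1/2}.
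\end{equation}
Here $\scS$ is the copula score, $\scS_\Lambda$ is its projection onto the gradients of a finite Hermite dictionary, $C$ and $C_\Lambda$ are their second-moment matrices, and $\tau$ is a ridge parameter. In their experiments the resulting bound is about $17$ to $27$ times the true error, mostly because of the first term.

The natural benchmark is $\Es:=\min_V\Ep(V)$, the least error at rank $r$. No choice of dictionary brings \eqref{eq:old} down to it in general. By the triangle inequality, the first two terms add up to at least $(\sum_{i>r}\lambda_i(C))^{1/2}$, which is the log-Sobolev bound of Zahm et al.\ \cite{Zahm}. The bound of Baptista, Brennan and Marzouk \cite{BBM} for learned scores has the same floor. Li et al.\ \cite{Li} give a tighter majorant that uses the exact score. Proposition~\ref{prop:gap} shows that even its minimizer can have an error of order one when $\Es$ is arbitrarily small.

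Our main result, Theorem~\ref{thm:main}, reaches the benchmark with leading constant one. We define a basis $\tV$ from the ranks of the sample and prove
\begin{equation}\label{eq:new}
\EE\,\Ep(\tV)\le\Es+A\bigl(1+\lambda_1(C)\bigr)\frac{\log^2N}{N^{\rho}},\qquad
\rho:=\min\Bigl\{\frac12,\frac2{r+2}\Bigr\}.
\end{equation}
This holds for every $N\ge3$ and every law with finite $C$. For fixed $r$, the constant $A$ is polynomial in $d$. Theorem~\ref{thm:lower} shows that the exponent is optimal when $d\ge\max\{2r,4\}$.

Theorem~\ref{thm:overall} extends \eqref{eq:new} to the total error \eqref{eq:target}. The corresponding result in \cite[Prop.~3.5]{CASII} is proved for an idealized estimator, whose second stage sees an independent sample and the exact marginal transform. Ours uses a single sample throughout. We also improve the analysis of $\hV$ itself. When the dictionary contains all interactions up to its degree, Theorem~\ref{thm:spectral} shows that truncation and regularization only affect a factor in front of $\Es$ and of an $O_p(N^{-1})$ remainder.

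The principle behind $\tV$ is Huber's projection pursuit by relative entropy \cite{Huber}. Kernel estimates of entropy are studied in \cite{HallMorton}, the Gaussian-smoothed plug-in estimate in \cite{GGNP}, and the refinement of a spectral estimate by an entropy search in \cite{DGP}. Non-Gaussian component analysis \cite{Blanchard} recovers the subspace when the complement is exactly Gaussian, that is, when $\Es=0$. Goyal and Shetty \cite{GS} do so by optimizing smoothed relative entropy, under a moment separation condition. Han et al.\ \cite{HJWW} found the exponent $\rho$ for estimating the entropy of one density in a Lipschitz ball of smoothness two. We use two ideas from their work: Fisher information controls the smoothing bias, and priors with matching moments give the lower bound. What we add is a bound that is uniform over subspaces and valid for ranks under finite Fisher information alone, together with a lower bound for selecting a subspace.

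Section~\ref{sec:est} defines the estimator. Sections~\ref{sec:apriori}--\ref{sec:sharp} state the results, and the appendices prove them.

% =====================================================================
\section{The estimator and its error decomposition}\label{sec:est}

Let $1\le r<d$, $N\ge3$ and $L:=\log N$. We observe $N$ independent copies of $\vn\in\RR^d$, which has density $\pn$, marginal densities $\pi_i$ and marginal distribution functions $F_i$. Write $\Phi$ for the standard normal distribution function and $\gamma_k$ for the standard Gaussian density on $\RR^k$. Put $\scZ(x)_i:=\Phi^{-1}(F_i(x_i))$. The vector $Z:=\scZ(\vn)$ has standard Gaussian marginals and a density $\pz=c\,\gamma_d$, and $\pn(x)=c(\scZ(x))\prod_i\pi_i(x_i)$. We identify densities with their laws and write $\mu[f]:=\int f\,d\mu$.

\paragraph{Standing assumption.} We assume (F): $\sqrt c\in H^1(\gamma_d)$. The score $\scS:=\nabla c/c$ then has a finite matrix $C:=\pz[\scS\scS^\top]$, with eigenvalues $\lambda_1(C)\ge\dots\ge\lambda_d(C)$. Set $\lambda:=\lambda_1(C)$. Assumption~2.1 of \cite{CASI}, under which \eqref{eq:old} is proved, requires a positive $C^1$ function $c$, a sub-Gaussian envelope for $\pz$ and polynomial growth of $\scS$. It implies (F).

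\paragraph{The projection error.} A basis is a matrix $V\in\RR^{d\times r}$ with $V^\top V=I$. Let $V_\perp$ complete it, put $U:=V^\top Z$ and $W:=V_\perp^\top Z$, and let $\pi_V$ be the law of $U$. By the chain rule, the projection error of \cite{CASII} is
\begin{equation}\label{eq:chain}
\Ep(V):=\EE\,\KL{\pi_{W|U}}{\gamma_{d-r}}=\KL{\pz}{\gamma_d}-G(V),\qquad G(V):=\KL{\pi_V}{\gamma_r}.
\end{equation}
The score $s_V:=\nabla\log(\pi_V/\gamma_r)$ satisfies $s_V(U)=V^\top\EE[\scS(Z)\mid U]$. Write $J(q):=\int|\nabla q|^2/q$. Jensen's inequality, the Gaussian log-Sobolev inequality and the identity $J(\pi_V)=\EE|s_V(U)|^2+2r-\EE|U|^2$ give
\begin{equation}\label{eq:facts}
\pi_V[s_Vs_V^\top]\preceq V^\top CV\preceq\lambda I,\qquad 0\le G(V)\le r\lambda/2,\qquad J(\pi_V)\le r(\lambda+2).
\end{equation}

\paragraph{Stage 1.} If $R_i^{(k)}$ is the rank of observation $k$ in coordinate $i$, its normal score is $\widehat Z_i^{(k)}:=\Phi^{-1}(R_i^{(k)}/(N+1))$. Let $\hmu$ be the empirical law of the vectors $\widehat Z^{(k)}$. Fix $t\in[1/N,1/2]$ and let $g_t$ be the density of $\mathcal N(0,tI_r)$. For a law $\mu$ on $\RR^d$, put $q_{\mu,V}(y):=\int g_t(y-V^\top x)\,d\mu(x)$. Define
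\begin{equation}\label{eq:stage1}
\widehat q_V:=q_{\hmu,V},\qquad\widehat G(V):=\KL{\widehat q_V}{\gamma_r},\qquad\tV\in\operatorname*{arg\,max}_V\widehat G(V).
\end{equation}
The function $\widehat G$ is continuous on a compact set, so a measurable maximizer exists.

\paragraph{Stage 2.} With $\eta:=N^{-4}$, the reduced factor at a basis $V$ is
\[
\widetilde c_V:=\frac{e^{\mathcal L_V}}{\gamma_r[e^{\mathcal L_V}]},\qquad\mathcal L_V:=g_t*\log\bigl(\eta+\widehat q_V/\gamma_r\bigr).
\]

\paragraph{The marginals.} Let $\widehat\pi_i$ be any positive density estimates, for example the kernel estimates of \cite{CASI}. They may use the same sample. Let $\mathcal K$ be the set of $k\in\{1,\dots,N\}$ for which $k$ or $N+1-k$ is a perfect square. Cut the $i$th axis at the order statistics with indices in $\mathcal K$. Multiply $\widehat\pi_i$ by a constant on each interval, to obtain a density $\widetilde\pi_i$ whose distribution function $\widetilde F_i$ equals $k/(N+1)$ at the $k$th order statistic for all $k\in\mathcal K$. With $T(x)_i:=\Phi^{-1}(\widetilde F_i(x_i))$, the joint estimate is
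\[
\widetilde\pi_{\vn,V}(x):=\widetilde c_V\bigl(V^\top T(x)\bigr)\prod_i\widetilde\pi_i(x_i).
\]
It integrates to one because $T$ maps $\prod_i\widetilde\pi_i$ to $\gamma_d$. Taking the expectation of the log-ratio, as in \cite[Prop.~2.1]{CASII}, gives for every sample and every $V$
\begin{equation}\label{eq:decomp}
\begin{aligned}
\KL{\pn}{\widetilde\pi_{\vn,V}}&=\sum_i\KL{\pi_i}{\widetilde\pi_i}+\Ep(V)+\mathcal R(V),\\
\mathcal R(V)&:=G(V)-\pn\bigl[\log\widetilde c_V(V^\top T)\bigr].
\end{aligned}
\end{equation}
The term $\mathcal R(V)$ is the sum of the reduced-density error and the transform correction of \cite{CASII}.

% =====================================================================
\section{A priori error bounds}\label{sec:apriori}

The letter $A$ denotes a constant of the form $a_rd^{a_r}$, where $a_r$ depends only on $r$ and may change from line to line. We write $x\lesssim y$ for $x\le Ay$. An event has \emph{high probability} if its probability is at least $1-AN^{-2}$. The remainder in our bounds is
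\begin{equation}\label{eq:eps}
\eps:=\underbrace{(1+\lambda)\,t}_{\text{smoothing}}+\underbrace{\frac{L^4}{Nt}}_{\text{ranks}}+\underbrace{\frac{L^{2+r/2}}{Nt^{r/2}}}_{\text{sampling}}.
\end{equation}
The choice $t=t_N:=\min\{1/2,L^2N^{-\rho}\}$ does not depend on the law and gives $\eps\lesssim(1+\lambda)L^2N^{-\rho}$.

\subsection{The marginals}

Rescaling the marginal estimates costs little, and it makes $T$ almost as accurate as the ranks, whatever the quality of the $\widehat\pi_i$.

\begin{proposition}[Rescaled marginals]\label{prop:marg}
For each $i$, $\EE\,\KL{\pi_i}{\widetilde\pi_i}\le\EE\,\KL{\pi_i}{\widehat\pi_i}+2N^{-1/2}$. If $\mathcal B$ is the smallest coordinate box containing the sample, then with high probability
\[
\pn(\mathcal B^c)\lesssim L/N,\qquad\pn\bigl[|T-\scZ|^2\,\mathbf 1_{\mathcal B}\bigr]\lesssim L^3/N.
\]
\end{proposition}

Appendix~\ref{app:ranks} gives the proof.

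\subsection{The subspace}

\begin{theorem}[Exact oracle inequality for Stage 1]\label{thm:main}
Under \textup{(F)}, with high probability,
\begin{equation}\label{eq:uniform}
\sup_V|\widehat G(V)-G(V)|\le A\eps.
\end{equation}
On this event, every basis with $\widehat G(V)\ge\max\widehat G-\delta$ satisfies $\Ep(V)\le\Es+\delta+2A\eps$. Moreover,
\[
\EE\,\Ep(\tV)\le\Es+A\eps.
\]
In particular, \eqref{eq:new} holds for $t=t_N$.
\end{theorem}

The proof, in Appendix~\ref{app:main}, expands the entropy around the smoothed population density. Replacing exact coordinates by normal scores moves the observations by about $N^{-1/2}$ in root mean square. A Lipschitz bound for the smoothed entropy would turn this into an error of order $(Nt)^{-1/2}$, which is too large for $r\le3$. We instead bound the first-order term by the Fisher information, so that $t$ enters only at second order.

We next consider the original eigenvectors. The following inequality converts an error in the subspace into an error in $\Ep$ without passing through a log-Sobolev inequality. Let $\Theta(V,V')$ be the vector of principal angles.

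\begin{proposition}[Lipschitz bound for the root of the projection error]\label{prop:lip}
Under \textup{(F)}, all bases $V,V'$ satisfy
\[
\Bigl|\sqrt{2\Ep(V)}-\sqrt{2\Ep(V')}\Bigr|\le\sqrt\lambda\,|\Theta(V,V')|.
\]
\end{proposition}

In particular, the minimum defining $\Es$ is attained. Lipschitz continuity of projected entropy under finite Fisher information is known \cite[Prop.~1]{GGNR}. The square root is what gives a quadratic bound near a subspace with small error.

Let $H_\alpha$ be the orthonormal Hermite polynomials and $\Lambda:=\{\alpha:2\le|\alpha|_1\le K\}$, with $K\ge2$. Stage~1 of \cite{CASI} solves
\[
(\widehat{\bm A}+\tau\bm D)\widehat\theta=\widehat b,\qquad
\widehat{\bm A}_{\alpha\beta}=\hmu[\nabla H_\alpha\cdot\nabla H_\beta],\quad
\widehat b_\alpha=|\alpha|_1\,\hmu[H_\alpha],\quad
\bm D=\operatorname{diag}(|\alpha|_1^2),
\]
where $\tau\ge0$ may depend on the data. With $\widehat p:=\sum_{\alpha\in\Lambda}\widehat\theta_\alpha H_\alpha$, the basis $\hV$ consists of the leading $r$ eigenvectors of $\widehat C:=\hmu[\nabla\widehat p\,\nabla\widehat p^\top]$.

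\begin{theorem}[Quasi-optimality of the \textsc{Cas} eigenvectors]\label{thm:spectral}
Assume \textup{(F)}. Let $\widehat a$ be the least eigenvalue of $\widehat{\bm A}+\tau\bm D$, and put $\zeta_N:=\max_{|\alpha|_1\le2K}|(\hmu-\pz)[H_\alpha]|$. There is a constant $B$, depending only on $d$ and $K$, such that $\EE\zeta_N\le BN^{-1/2}$ and, whenever $\widehat a\,\lambda_r(\widehat C)>0$,
\begin{equation}\label{eq:spectral}
\sqrt{\Ep(\hV)}\le(1+B\widehat\kappa)\sqrt{\Es}+B\widehat\kappa\,\zeta_N,\qquad
\widehat\kappa:=(1+|\widehat\theta|)\sqrt{\frac{\lambda}{\widehat a\,\lambda_r(\widehat C)}}.
\end{equation}
If $\tau\to\tau_0<\infty$ in probability and the population version of $\widehat C$ at $\tau_0$ has rank at least $r$, then $\widehat\kappa$ converges in probability to a finite constant.
\end{theorem}

Both results are proved in Appendix~\ref{app:spectral}. Under the last hypothesis, $\Es=0$ gives $\Ep(\hV)=O_p(N^{-1})$ at a fixed ridge, however large $\|\scS-\scS_\Lambda\|_{L^2(\pz)}$ is. Chen and van Leeuwen observe that the unpenalized population fit recovers the subspace when $C$ and $C_\Lambda$ both have rank $r$ \cite[\S3.2]{CASII}. Inequality \eqref{eq:spectral} extends that observation to laws of higher rank, to penalized fits and to finite samples. The bound on $\zeta_N$ also proves their hypothesis (A2), the root-$N$ convergence of polynomial moments of the normal scores.

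\subsection{The reduced density}

\begin{proposition}[Stage-2 error, uniformly in the basis]\label{prop:dens}
Under \textup{(F)}, $\EE\sup_V\mathcal R(V)\le A\eps$.
\end{proposition}

The proof is in Appendix~\ref{app:main}. Because of the supremum, the two stages can share their sample.

\subsection{The overall bound}

\begin{theorem}[Exact oracle inequality for the noise density]\label{thm:overall}
Under \textup{(F)}, for any positive marginal estimates $\widehat\pi_i$,
\[
\EE\,\KL{\pn}{\widetilde\pi_{\vn,\tV}}\le\sum_{i=1}^d\EE\,\KL{\pi_i}{\widehat\pi_i}+\Es+A\eps.
\]
For any other basis $\bar V$ computed from the sample, the bound holds for $\widetilde\pi_{\vn,\bar V}$ with $\EE\,\Ep(\bar V)$ in place of $\Es$.
\end{theorem}

This follows by taking expectations in \eqref{eq:decomp} and applying Proposition~\ref{prop:marg}, Theorem~\ref{thm:main} and Proposition~\ref{prop:dens}. It needs none of the hypotheses (M), (T) and (H1)--(H3) of \cite[Prop.~3.5]{CASII}. The composite log-normalizer and the Stage-2 truncation, regularization and constraint terms of that bound are absent.

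% =====================================================================
\section{A posteriori error estimation}\label{sec:apost}

The $d$-dimensional term in \eqref{eq:chain} cancels when two bases are compared. The excess error of a basis can therefore be estimated in dimension $r$, by $\widehat\Delta(V):=\widehat G(\tV)-\widehat G(V)$.

\begin{corollary}[Estimated excess and a safeguarded basis]\label{cor:apost}
On the event \eqref{eq:uniform}, every $V$ satisfies $|\widehat\Delta(V)-(\Ep(V)-\Es)|\le2A\eps$. Let $\bar V$ be any basis computed from the sample and let $\omega\ge2A\eps$. Put $V^\dagger:=\bar V$ if $\widehat\Delta(\bar V)\le\omega$, and $V^\dagger:=\tV$ otherwise. On the same event,
\[
\Ep(V^\dagger)\le\min\bigl\{\Ep(\bar V),\ \Es+2\omega\bigr\}.
\]
\end{corollary}

See Appendix~\ref{app:main} for the proof. With $t=t_N$, the threshold $\omega=L^3N^{-\rho}$ is admissible for all large $N$ and does not require $\lambda$. Take $\bar V$ to be the \textsc{Cas} basis for any dictionary. Then $V^\dagger$ is within $2L^3N^{-\rho}$ of the optimum, and it inherits every bound that holds for that basis, including \eqref{eq:old}.

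% =====================================================================
\section{Sharpness of the bounds}\label{sec:sharp}

Let $\mathcal P(\lambda_0)$ be the set of laws on $\RR^d$ that have standard Gaussian marginals, satisfy Assumption~2.1 of \cite{CASI}, and have $\lambda_1(C)\le\lambda_0$. On this class $\vn=Z$, so an estimator sees the exact coordinates.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
For every $r\ge1$ there are positive constants $\lambda_0,c_0,N_0$ such that, for $d\ge\max\{2r,4\}$ and $N\ge N_0$, every estimator $\bar V$ satisfies
\[
\sup_{\pz\in\mathcal P(\lambda_0)}\bigl(\EE\,\Ep(\bar V)-\Es\bigr)\ge c_0\,\frac{N^{-\rho}}{\log^3N}.
\]
\end{theorem}

With \eqref{eq:new}, this determines the minimax excess up to a factor $\log^5N$. For $r\ge3$, no estimator combines the benchmark $\Es$, leading constant one and a uniform remainder $O(N^{-1/2})$.

The second result shows that a better score estimate alone cannot give \eqref{eq:new}.

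\begin{proposition}[The minimizers of the gradient bounds are not quasi-optimal]\label{prop:gap}
Let $r\ge2$ and $d\ge2r$. For some $\lambda_0$ there is a sequence of laws in $\mathcal P(\lambda_0)$ along which $\Es\to0$, while the leading $r$-dimensional eigenspace of the exact matrix $C$ has a constant positive projection error. This eigenspace is also the unique minimizer of the dimensional log-Sobolev majorant of \cite{Li}.
\end{proposition}

Appendix~\ref{app:lower} proves both statements.

% =====================================================================
\section{Limitations}

\emph{Computation.} Problem \eqref{eq:stage1} is nonconvex, and we give no efficient algorithm for its global maximum. Bound \eqref{eq:uniform} does apply to a local search started at $\hV$: any gain in $\widehat G$ is a true gain, up to $2A\eps$. Evaluating $\mathcal L_V$ requires an $r$-dimensional integral, and $\widetilde\pi_i$ can jump at the cut points. The estimator is thus less convenient for gradient-based sampling than that of \cite{CASI}.

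\emph{Constants.} We have not optimized the powers of $d$ and $\log N$, and we report no experiments. The constants $A$ and $B$ are not evaluated, so the bounds are not numerical certificates. Corollary~\ref{cor:apost} estimates the excess over $\Es$ and does not estimate $\Es$ itself.

\emph{Scope.} Theorem~\ref{thm:spectral} uses the rotation invariance of the dictionary. For restricted interaction orders we prove it only for a componentwise fit (Remark~\ref{rem:comp}). The lower bound does not cover $r<d<\max\{2r,4\}$.

% =====================================================================
\section{Conclusion}

A finite score covariance suffices to attain the least rank-$r$ projection error from ranks alone. The optimal exponent of the excess is $\min\{1/2,2/(r+2)\}$, and estimating the reduced density and the marginal transform from the same sample does not change it. The eigenvectors of a fit with all interactions already come within a factor of the optimum. The entropy criterion estimates how much they lose and recovers that loss.

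\appendix
% =====================================================================
\section{Proofs for the ranks and the marginals}\label{app:ranks}

Estimates of the following kind are classical; see \cite{BL}. Let $u_1<\dots<u_N$ be the order statistics of a uniform sample on $(0,1)$. Put
\[
z_k:=\Phi^{-1}\Bigl(\frac k{N+1}\Bigr),\qquad e_k:=|\Phi^{-1}(u_k)-z_k|,\qquad k_*:=\min\{k,N+1-k\}.
\]
The Gaussian tail bound gives $z_k^2\le2\log((N+1)/k_*)\le9L$.

\begin{lemma}[Normal scores]\label{lem:ranks}
We have $\EE e_k^2\lesssim1/k_*$. With high probability, $e_k^2\lesssim L/k_*+L^2/k_*^2$ for all $k$, and all $N+1$ spacings of the $u_k$ are at most $3L/N$.
\end{lemma}

\begin{proof}
The function $\gamma_1(\Phi^{-1}(u))$ is concave, so it is at least $2\gamma_1(0)\min\{u,1-u\}\ge u(1-u)/2$. Hence
\begin{equation}\label{eq:logit}
|\Phi^{-1}(u)-\Phi^{-1}(v)|\le2\Bigl|\log\frac u{1-u}-\log\frac v{1-v}\Bigr|.
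\end{equation}
We may write $u_k/(1-u_k)=\Gamma_k/\Gamma'_{N+1-k}$, a ratio of gamma variables with the indicated shapes. Thus
\[
e_k\le2\Bigl|\log\frac{\Gamma_k}k\Bigr|+2\Bigl|\log\frac{\Gamma'_{N+1-k}}{N+1-k}\Bigr|.
\]
Chernoff's bound gives
\[
\Pr\{|\log(\Gamma_k/k)|>s\}\le2e^{-k(e^{-s}-1+s)}\le2e^{-k\min\{s,s^2\}/3}.
\]
Integration proves the first claim. The second follows from $s=3\sqrt{L/k}+9L/k$ and a union bound. Finally, each spacing exceeds $s$ with probability at most $e^{-Ns}$.
\end{proof}

Let $\mu_N$ be the empirical law of the exactly transformed observations $Z^{(k)}$, and let $\mathcal W_2$ be the quadratic Wasserstein distance. Applying the lemma in each coordinate gives, with high probability,
\begin{equation}\label{eq:W2}
\mathcal W_2^2(\hmu,\mu_N)\le\frac1N\sum_k|\widehat Z^{(k)}-Z^{(k)}|^2\lesssim\frac{L^2}N.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:marg}]
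Fix $i$. Let $p,\widehat p,w$ be the vectors of masses that $\pi_i,\widehat\pi_i,\widetilde\pi_i$ give to the $|\mathcal K|+1$ intervals. Then
\[
\KL{\pi_i}{\widetilde\pi_i}=\KL{\pi_i}{\widehat\pi_i}+\KL pw-\KL p{\widehat p}\le\KL{\pi_i}{\widehat\pi_i}+\sum_b\frac{(p_b-w_b)^2}{w_b}.
\]
Each $p_b$ is a sum of a fixed number of uniform spacings. It has a beta law with mean $w_b$ and variance $w_b(1-w_b)/(N+2)$. The last sum therefore has mean $|\mathcal K|/(N+2)\le2N^{-1/2}$.

Now work on the event of Lemma~\ref{lem:ranks}, with $u_k$ the image of the $k$th order statistic under $F_i$. The two extreme spacings in each coordinate give $\pn(\mathcal B^c)\le6dL/N$. Suppose $x_i$ lies between the order statistics $j$ and $j+1$, and let $k\le j<k'$ be consecutive elements of $\mathcal K$. The gaps between squares give
\[
k'-k\le3\min\{\sqrt k,\sqrt{N+1-k'}\}.
\]
Hence $k_*,k'_*\ge j_*/4$, and \eqref{eq:logit} gives $z_{k'}-z_k\lesssim j_*^{-1/2}$. By monotonicity of both transforms,
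\[
|T(x)_i-\scZ(x)_i|^2\le(z_{k'}-z_k+e_k+e_{k'})^2\lesssim L/j_*+L^2/j_*^2.
\]
Multiply by the bound $3L/N$ on the spacing and sum over $j$ and $i$.
\end{proof}

% =====================================================================
\section{Proofs of the oracle inequalities}\label{app:main}

Write $q_V:=q_{\pz,V}$, $H(q):=-\int q\log q$ and $\mathcal Q:=[-3\sqrt L,3\sqrt L]^d$. The norm $\|\cdot\|_2$ is taken with respect to Lebesgue measure. By \eqref{eq:eps}, the quantities $t$, $L^3/N$ and $L^2/\sqrt N$ are all at most $\eps$.

We use a standard comparison between KL and Hellinger integrands (cf.\ \cite{BM}). For $x\ge0$ and $y>0$,
\begin{equation}\label{eq:breg}
0\le\Psi(x,y):=x\log\frac xy-x+y\lesssim\Bigl(1+\log_+\frac xy\Bigr)(\sqrt x-\sqrt y)^2.
\end{equation}
To check it, take $y=1$ by homogeneity. The ratio of the two sides is continuous away from $x=1$ and has finite limits at $0$, $1$ and $\infty$.

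The next lemma handles both stages. The law $\mu$ in it may depend on the sample.

\begin{lemma}[Stability of the smoothed divergence]\label{lem:stable}
With high probability, the following holds. Let $\mu$ be a probability law with $\mu\le\pz$ outside $\mathcal Q$. Suppose $\mathcal W_2^2(\mu,\mu_0)\lesssim L^3/N$, where $\mu_0$ is $\pz$ or $\mu_N$. Then, for all $V$,
\[
\|\sqrt{q_{\mu,V}}-\sqrt{q_V}\|_2^2\lesssim\eps/L,\qquad|\KL{q_{\mu,V}}{\gamma_r}-G(V)|\lesssim\eps.
\]
\end{lemma}

\begin{proof}
\emph{Smoothing bias.} Convolution does not increase Fisher information. De Bruijn's identity $\frac d{ds}H(\pi_V*g_s)=\frac12J(\pi_V*g_s)$ \cite{Stam} and \eqref{eq:facts} therefore give
\[
J(q_V)\le r(\lambda+2),\qquad0\le H(q_V)-H(\pi_V)\le tr(\lambda+2)/2.
\]
Since $\KL q{\gamma_r}=-H(q)+\frac12\int|y|^2q+\text{const}$, we obtain
\begin{equation}\label{eq:bias}
|\KL{q_V}{\gamma_r}-G(V)|\lesssim(1+\lambda)t.
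\end{equation}

\emph{Tails.} Put $R:=6\sqrt{dL}$. The Gaussian marginals give $\pz(\mathcal Q^c)\le2dN^{-9/2}$. If $\mu\le\pz$ outside $\mathcal Q$, then $q_{\mu,V}$ has mass at most $2(d+r)N^{-9/2}$ on $\{|y|>R\}$. Its moment of order $p\le r+4$ is $\lesssim L^{p/2}$. Two applications of Cauchy--Schwarz, the second with the weight $(1+|y|)^{r+1}$, give
\begin{equation}\label{eq:tails}
\int_{|y|>R}(1+|y|^2)\,q_{\mu,V}\lesssim N^{-2},\qquad\int\sqrt{q_{\mu,V}}\lesssim L^{(r+1)/4}\lesssim N.
\end{equation}

\emph{The test functions.} Define the deterministic functions $\ell_V:=g_t*\log(1+q_V/\eta)$. Since $q_V\le N^{r/2}$, the logarithm lies between $0$ and $AL$. Differentiating the kernel gives
\begin{equation}\label{eq:ell}
0\le\ell_V\lesssim L,\qquad|\nabla\ell_V|\lesssim L/\sqrt t,\qquad\|\nabla^2\ell_V\|\lesssim L/t.
\end{equation}
Differentiating the logarithm instead, and using Jensen's inequality, gives
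\begin{equation}\label{eq:ellF}
\pi_V\bigl[|\nabla\ell_V|^2\bigr]\le\int q_V\frac{|\nabla q_V|^2}{(q_V+\eta)^2}\le J(q_V)\lesssim1+\lambda.
\end{equation}

\emph{The event.} Consider three families of functions of $z$, indexed by $V$ and by $|y|\le R$:
\[
g_t(y-V^\top z),\qquad\ell_V(V^\top z),\qquad|\nabla\ell_V(V^\top z)|^2.
\]
They take values in $[0,b]$ with $b=t^{-r/2}$, $b=AL$ and $b=AL^2/t$, respectively. We claim that, with high probability, $\mu_N$ is supported in $\mathcal Q$, that $\max_{i,j}|(\mu_N-\pz)[z_iz_j]|\lesssim\sqrt{L/N}$, and that every $f$ in these families satisfies
\begin{equation}\label{eq:dev}
\Bigl(\sqrt{\mu_N[f]}-\sqrt{\pz[f]}\Bigr)^2\lesssim bL/N.
\end{equation}
The first claim is a union bound. The second is Bernstein's inequality for the subexponential variables $Z_iZ_j$.

For the third, fix $f$. Hoeffding's inequality \cite[Thm.~1]{Hoeffding} bounds the probability that $\mu_N[f]/b$ deviates from its mean $m$ beyond a level $v$ by $e^{-N\operatorname{kl}(v,m)}$. Here $\operatorname{kl}$ is the Bernoulli divergence, which is at least $(\sqrt v-\sqrt m)^2$. The left side of \eqref{eq:dev} thus exceeds $bx/N$ with probability at most $2e^{-x}$.

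To make this uniform, note that $\|q_V-q_{V'}\|_\infty\lesssim N^{(r+1)/2}\|V-V'\|$ and that $s\mapsto\log(1+s/\eta)$ is $N^4$-Lipschitz. With \eqref{eq:ell}, this shows that all three families are Lipschitz in $(V,y)$ with constant $AN^a(1+|z|)$, where $a$ depends only on $r$. A net of mesh $N^{-a-2}$ has log-cardinality $\lesssim L$, so \eqref{eq:dev} holds on it with high probability. Passing to the nearest net point changes $\mu_N[f]$ and $\pz[f]$ by at most $A/N$, and their square roots by at most $\sqrt{A/N}$. Since $b\ge1$, the claim follows. The rest of the proof is deterministic on this event.

\emph{Hellinger distance.} Integrate \eqref{eq:dev} for the first family over $|y|\le R$, and use \eqref{eq:tails} outside this ball. This gives
\[
\|\sqrt{q_{\mu_0,V}}-\sqrt{q_V}\|_2^2\lesssim\frac{L^{1+r/2}}{Nt^{r/2}}.
\]
Joint convexity of the KL divergence, applied to an optimal coupling, gives
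\[
\|\sqrt{q_{\mu,V}}-\sqrt{q_{\mu_0,V}}\|_2^2\le\KL{q_{\mu,V}}{q_{\mu_0,V}}\le\frac{\mathcal W_2^2(\mu,\mu_0)}{2t}\lesssim\frac{L^3}{Nt}.
\]
These two bounds prove the first assertion.

\emph{Linearization of the entropy.} Let $\phi(s):=(s+\eta)\log(s+\eta)-\eta\log\eta$. Since $\log(1+x)\le\sqrt x$,
\[
0\le\phi(s)-s\log s=s\log(1+\eta/s)+\eta\log(1+s/\eta)\le2\sqrt{s\eta}.
\]
By \eqref{eq:tails}, $|\int\phi(q)+H(q)|\lesssim1/N$ for $q=q_V$ and for $q=q_{\mu,V}$. We have $\phi'(s)=1+\log\eta+\log(1+s/\eta)$, and the constant part integrates to zero against $q_{\mu,V}-q_V$. Therefore
\[
\int\phi(q_{\mu,V})-\int\phi(q_V)=(\mu-\pz)\bigl[\ell_V(V^\top\cdot)\bigr]+\int\Psi(q_{\mu,V}+\eta,\,q_V+\eta).
\]
The ratio of the arguments of $\Psi$ is at most $1+N^{4+r/2}$. Adding $\eta$ to two numbers reduces the distance between their square roots. Thus \eqref{eq:breg} and the first assertion bound the last integral by $A\eps$.

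\emph{The linear term.} For the second family, \eqref{eq:dev} gives $|(\mu_0-\pz)[\ell_V(V^\top\cdot)]|\lesssim L^{3/2}/\sqrt N$. For the third family, \eqref{eq:dev} and \eqref{eq:ellF} give
\[
I_V:=\mu_0\bigl[|\nabla\ell_V(V^\top\cdot)|^2\bigr]\lesssim1+\lambda+\frac{L^3}{Nt}.
\]
Put $\delta:=\mathcal W_2(\mu,\mu_0)$. Apply Taylor's formula along an optimal coupling, expanding at the point with law $\mu_0$. By \eqref{eq:ell},
\[
\bigl|(\mu-\mu_0)[\ell_V(V^\top\cdot)]\bigr|\lesssim\delta\sqrt{I_V}+\frac{L\delta^2}t\le tI_V+\frac{2L\delta^2}t\lesssim\eps.
\]
We conclude that $|H(q_{\mu,V})-H(q_V)|\lesssim\eps$. The second moments of $q_{\mu,V}$ and $q_V$ differ by at most $A(\sqrt{L/N}+\delta+\delta^2)\lesssim\eps$. Together with \eqref{eq:bias}, this proves the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:apost}]
The law $\hmu$ is supported in $\mathcal Q$. By \eqref{eq:W2}, Lemma~\ref{lem:stable} applies with $\mu=\hmu$ and $\mu_0=\mu_N$, and gives \eqref{eq:uniform}.

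By \eqref{eq:chain}, $\Ep(V)-\Es=\sup G-G(V)$. On the event \eqref{eq:uniform}, this differs from $\widehat\Delta(V)$ by at most $2A\eps$. This proves the statement on approximate maximizers and the first claim of the corollary. Off the event, the excess is at most $r\lambda/2$ by \eqref{eq:facts}. It contributes at most $A\lambda N^{-2}\lesssim\eps$ to the expectation.

For the safeguard, suppose first that $\widehat\Delta(\bar V)\le\omega$. Then $\Ep(\bar V)\le\Es+2\omega$. Otherwise, $\Ep(\bar V)-\Ep(\tV)\ge\widehat\Delta(\bar V)-2A\eps>0$ and $\Ep(\tV)\le\Es+\omega$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dens}]
For $t\le1/2$, completing the square gives $g_t(y-u)/\gamma_r(y)\le t^{-r/2}e^{|u|^2}$. The projected normal scores satisfy $|u|^2\le9dL$. Thus $\|\log\widetilde c_V\|_\infty\lesssim L$ and $\mathcal R(V)\lesssim L+\lambda$ for every sample. It therefore suffices to prove $\sup_V\mathcal R(V)\lesssim\eps$ on the events of Proposition~\ref{prop:marg} and Lemma~\ref{lem:stable}.

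Put $\bar q:=\widehat q_V+\eta\gamma_r$. Since $g_t*\log\gamma_r=\log\gamma_r-rt/2$, Jensen's inequality gives $e^{\mathcal L_V}\gamma_r\le e^{rt/2}\,g_t*\bar q$. Hence $\log\gamma_r[e^{\mathcal L_V}]\le rt/2+\eta$.

For a fresh $\vn$, let $Z':=T(\vn)$ if $\vn\in\mathcal B$, and $Z':=\scZ(\vn)$ otherwise. Let $\mu$ be the law of $Z'$ given the sample, and put $q':=q_{\mu,V}$. Since $T(\mathcal B)\subset\mathcal Q$, Proposition~\ref{prop:marg} shows that $\mu$ satisfies the hypotheses of Lemma~\ref{lem:stable} with $\mu_0=\pz$. Replacing $T(\vn)$ by $Z'$ changes the mean of $\log\widetilde c_V$ by at most $AL^2/N$. Moreover,
\[
\mu\bigl[\mathcal L_V(V^\top\cdot)\bigr]=\int q'\log\frac{\bar q}{\gamma_r}=\KL{q'}{\gamma_r}-\int\Psi(q',\bar q)+\eta.
\]
The lemma gives $\KL{q'}{\gamma_r}\ge G(V)-A\eps$. Applied to both $\mu$ and $\hmu$, and combined with $\|\sqrt{\bar q}-\sqrt{\widehat q_V}\|_2^2\le\eta$, it also gives $\|\sqrt{q'}-\sqrt{\bar q}\|_2^2\lesssim\eps/L$. Finally, $\log_+(q'/\bar q)\lesssim L+|y|^2$. By \eqref{eq:breg} and \eqref{eq:tails},
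\[
\int\Psi(q',\bar q)\lesssim L\,\|\sqrt{q'}-\sqrt{\bar q}\|_2^2+\int_{|y|>R}|y|^2(q'+\bar q)\lesssim\eps.
\]
These bounds are uniform in $V$ and add up to $\mathcal R(V)\lesssim\eps$.
\end{proof}

% =====================================================================
\section{Proofs for the eigenvector estimate}\label{app:spectral}

We recall two facts about the Ornstein--Uhlenbeck flow \cite[Chs.~2 and~5]{BGL}. Let $Z_s:=e^{-s}Z+\sqrt{1-e^{-2s}}\,\xi$, with $\xi$ an independent standard Gaussian vector. First, the score of $Z_s$ relative to $\gamma_d$ is $e^{-s}\EE[\scS(Z)\mid Z_s]$, so its second-moment matrix satisfies $C_s\preceq e^{-2s}C$. Second,
\begin{equation}\label{eq:OU}
\KL{\pi_{Z_s}}{\gamma_d}=\int_s^\infty\tr C_{s'}\,ds'\qquad(s\ge0).
\end{equation}
The same identity holds for $V^\top Z$, whose flow is $V^\top Z_s$.

\begin{proof}[Proof of Proposition~\ref{prop:lip}]
By \eqref{eq:chain} and \eqref{eq:OU}, the projection errors of $Z_s$ converge to those of $Z$ as $s\to0$. We may therefore assume $Z=Z^0+\sigma\xi$, with $\sigma>0$ and $Z^0$ sub-Gaussian.

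Rotating the principal vectors gives a smooth path $V_s$, $s\in[0,1]$, between the two spans, with $V_s^\top\dot V_s=0$ and $\|\dot V_s\|_F=|\Theta(V,V')|$. The density $p_s(u)=\EE\,g_{\sigma^2}(u-V_s^\top Z^0)$ of $U=V_s^\top Z$ satisfies $\partial_sp_s=-\operatorname{div}j_s$, where
\[
j_s(u):=\EE\bigl[\dot V_s^\top Z^0\,g_{\sigma^2}(u-V_s^\top Z^0)\bigr]=p_s(u)\,\EE[\dot V_s^\top Z\mid U=u].
\]
The second equality holds because $\dot V_s^\top\xi$ is independent of $(Z^0,V_s^\top\xi)$. Uniformly in $s$, the functions $p_s$, $j_s$ and $\partial_sp_s$ have Gaussian decay, while $\log p_s$ and its gradient grow at most polynomially. We can thus differentiate under the integral and integrate by parts:
\[
\frac d{ds}G(V_s)=\int j_s\cdot\nabla\log\frac{p_s}{\gamma_r}=\EE\bigl[\EE[Z\mid U]\cdot\dot V_s\,s_{V_s}(U)\bigr].
\]
The columns of $\dot V_s$ are orthogonal to those of $V_s$, so only $\EE[W\mid U]$ contributes. A law with mean $m$ has divergence at least $|m|^2/2$ from the standard Gaussian. Hence $\EE|\EE[W\mid U]|^2\le2\Ep(V_s)$. Cauchy--Schwarz and \eqref{eq:facts} now give
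\[
\Bigl|\frac d{ds}\Ep(V_s)\Bigr|\le\sqrt{2\Ep(V_s)}\,\sqrt\lambda\,|\Theta(V,V')|.
\]
Integrate the derivative of $\sqrt{2\Ep(V_s)+\epsilon}$ and let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
Here $B$ may change from line to line. The norm $\|\cdot\|$ and the inner product are those of $L^2(\gamma_d)$.

\emph{Moments of the normal scores.} For $|\alpha|_1\le2K$,
\[
|H_\alpha(\widehat z)-H_\alpha(z)|\le B(1+|z|+|\widehat z|)^{2K}|\widehat z-z|.
\]
The moments of $Z$ and of $\hmu$ are bounded independently of $N$ and of the law. For $\hmu$ this follows from $z_k^2\le2\log((N+1)/k_*)$. Lemma~\ref{lem:ranks} gives $N^{-1}\sum_k\EE e_k^{3/2}\le BN^{-3/4}$. H\"older's inequality with exponents $3$ and $3/2$ then gives $\EE|(\hmu-\mu_N)[H_\alpha]|\le BN^{-1/2}$. The same bound for $\mu_N-\pz$ follows from its variance. Hence $\EE\zeta_N\le BN^{-1/2}$.

The population Gram matrix is positive definite, because $\pz$ has a density and $\Lambda$ excludes the constant. The quantities $\widehat a$, $\widehat\theta$ and $\widehat C$ are therefore continuous functions of $\tau$ and of the empirical moments near their limits. This proves the last claim of the theorem.

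\emph{The fitted score outside an optimal subspace.} Let $V$ attain $\Es$, put $P:=VV^\top$, and let $\nu$ be the law $\pi_V\otimes\gamma_{d-r}$ in the coordinates $(u,w)$. Then $\KL\pz\nu=\Es$. Let $\Pi$ integrate out $w$ against $\gamma_{d-r}$. This is an orthogonal projection in $L^2(\gamma_d)$, and it commutes with the operator $\mathcal N:=-\Delta+z\cdot\nabla$, for which $\mathcal NH_\alpha=|\alpha|_1H_\alpha$. It therefore preserves $\operatorname{span}\{H_\alpha:\alpha\in\Lambda\}$, which is a sum of eigenspaces of $\mathcal N$. For $f$ in this span, the normal equations read
\[
\hmu[\nabla\widehat p\cdot\nabla f]+\tau\langle\mathcal N\widehat p,\mathcal Nf\rangle=\hmu[\mathcal Nf].
\]
Write $\widehat p=p_0+p_1$ with $p_0:=\Pi\widehat p$, and take $f=p_1$. This gives
\[
Q:=\hmu\bigl[|\nabla p_1|^2\bigr]+\tau\|\mathcal Np_1\|^2=\hmu[\psi],\qquad\psi:=\mathcal Np_1-\nabla p_0\cdot\nabla p_1.
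\]
Since $p_0$ depends only on $u$ and $\Pi$ commutes with $\nabla_u$, we have $\Pi\psi=0$. Hence $\nu[\psi]=0$.

The polynomial $\psi$ has degree at most $2K$, and equivalence of norms gives $\|\psi\|\le B(1+|\widehat\theta|)\|p_1\|$. The moments of $\pz$ and $\nu$ up to order $4K$ are at most $B$. Therefore
\[
|(\pz-\nu)[\psi]|\le\|\sqrt{\pz}-\sqrt\nu\|_2\bigl(\pz[\psi^2]^{1/2}+\nu[\psi^2]^{1/2}\bigr)\le B\sqrt{\Es}\,\|\psi\|.
\]
Also $|(\hmu-\pz)[\psi]|\le B\zeta_N\|\psi\|$. Since $Q\ge\widehat a\|p_1\|^2$, we obtain
\[
\sqrt Q\le B\,(1+|\widehat\theta|)\,\widehat a^{-1/2}\bigl(\sqrt{\Es}+\zeta_N\bigr).
\]

\emph{The angles.} Let $\widehat P$ project onto the span of $\hV$. We have $\widehat C\succeq\lambda_r(\widehat C)\widehat P$ and $(I-P)\nabla p_0=0$, so
\[
\lambda_r(\widehat C)\,|\sin\Theta(\hV,V)|^2\le\tr\bigl((I-P)\widehat C\bigr)\le Q.
\]
Proposition~\ref{prop:lip} and $|\Theta|\le2|\sin\Theta|$ now give \eqref{eq:spectral}.
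\end{proof}

\begin{remark}[Restricted dictionaries]\label{rem:comp}
Take any set of Hermite polynomials of degree less than $K$, and fit each component of the score separately, in the manner of \cite{SNS}. That is, let $\widehat F=\sum_\beta\widehat\theta_\beta H_\beta$, with $\widehat\theta_\beta\in\RR^d$, minimize
\[
\hmu\bigl[|F|^2-2z\cdot F+2\operatorname{div}F\bigr]+\tau\|F\|^2.
\]
Then $F_1:=(I-P)\widehat F$ lies in the fitting space. Testing the normal equations against it gives $\hmu[|F_1|^2]+\tau\|F_1\|^2=\hmu[\psi]$, with $\psi:=z\cdot F_1-\operatorname{div}F_1$. Gaussian integration by parts in $w$ gives $\Pi\psi=0$. The rest of the proof is unchanged. Thus \eqref{eq:spectral} holds with $\widehat C=\hmu[\widehat F\widehat F^\top]$ and with $\widehat a$ the least eigenvalue of $(\hmu[H_\beta H_{\beta'}])+\tau I$.
\end{remark}

% =====================================================================
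\section{Proofs of the lower bounds}\label{app:lower}

We first reduce the choice of a subspace to a comparison of two entropies, by the method of Stam \cite{Stam}. Put $M:=\int_0^\infty C_s\,ds$. Applying \eqref{eq:OU} to $V^\top Z$ and \eqref{eq:facts} to $Z_s$ gives
\begin{equation}\label{eq:M}
G(V)\le\tr(V^\top MV).
\end{equation}
If $\pz$ is a product of centered laws, the blocks of its score are independent and centered along the flow. The matrix $M$ is then block diagonal, and the trace of each block is the divergence of that factor from the standard Gaussian.

Suppose $\pz=\mu\otimes\mu'\otimes\gamma_{d-2r}$, where $\mu$ and $\mu'$ are laws on $\RR^r$ that are invariant under signed permutations of the coordinates. Let $D$ and $D'$ be their divergences from $\gamma_r$. By symmetry, the corresponding blocks of $M$ are $(D/r)I$ and $(D'/r)I$. Let $x(V)\in[0,1]$ be $r^{-1}$ times the squared Frobenius norm of the first $r$ rows of $V$. Then \eqref{eq:M} gives $G(V)\le x(V)D+(1-x(V))D'$, while $\max G\ge\max\{D,D'\}$. Hence
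\begin{equation}\label{eq:two}
\Ep(V)-\Es\ge\max\bigl\{(1-x(V))(D-D'),\ x(V)(D'-D)\bigr\}.
\end{equation}

We describe such laws by their densities with respect to $\gamma_r$, as symmetric functions of $y_i:=|2\Phi(z_i)-1|$. Under $\gamma_r$, the vector $y$ is uniform on $(0,1)^r$. Fix $w\in C_c^\infty(0,3/4)$ with $|w|\le1$, $\int w=0$ and $w=1$ on $E:=[1/8,1/4]$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $r\ge2$ first. Constants in this proof depend only on $r$, and $N$ is large. The use of two priors with matching moments follows \cite{LNS,WY,HJWW}. We use checkerboard perturbations, which leave the marginals exactly Gaussian.

\emph{The laws.} Put $m:=\lceil(2\,r!\,N)^{1/(r+2)}\rceil$ and $h:=1/(8m)$. Fix a nonnegative $\chi\in C_c^\infty(0,1/2)$ with integral $1/2$, and $v\in C_c^\infty(3/4,1)$ with integral $1/8$. For $0\le k<m$, set
\[
\chi_k^\pm(y):=\chi\Bigl(\frac{y-1/8}h-k\Bigr)\pm\chi\Bigl(\frac{y-1/8}h-k-\frac12\Bigr),\qquad\beta:=\sum_k\chi_k^+-v.
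\]
Then $\int\chi_k^+=h$, $|\chi_k^-|=\chi_k^+$ and $\int\chi_k^-=\int\beta=0$. Let $\xi_j\in[-1,1]$ be indexed by $j\in\{0,\dots,m-1\}^r$ and constant on each orbit of $j$ under permutations. Define
\[
c_\xi:=1-(1-h^3)\prod_iw(y_i)+h^2\prod_i\beta(y_i)+h^2\sum_j\xi_j\prod_i\chi^-_{j_i}(y_i).
\]
Each product integrates to zero in each variable. Since $r\ge2$, the marginals of $c_\xi\gamma_r$ are standard Gaussian.

The cube $E^r$ consists of $m^r$ cells of side $h$. On cell $j$,
\begin{equation}\label{eq:cell}
c_\xi=h^3+b_j(1+\xi_j\sigma_j),\qquad b_j:=h^2\prod_i\chi^+_{j_i}(y_i),\quad\sigma_j:=\operatorname{sign}\prod_i\chi^-_{j_i}(y_i).
\end{equation}
Outside $E^r$, the function $c_\xi$ does not depend on $\xi$. There it is at least $h^3$ if no $y_i$ lies in the support of $v$, and at least $1-O(h^2)$ otherwise. So $c_\xi\ge h^3$ everywhere.

As a function of $z$, $c_\xi$ is smooth and equals $1$ outside a compact set. Its Hessian is bounded uniformly in $h$ and $\xi$. A nonnegative $C^2$ function on $\RR^r$ satisfies $|\nabla c|^2\le2c\sup\|\nabla^2c\|$, by Taylor's formula. Thus $\gamma_r[|\nabla c_\xi|^2/c_\xi]\le\lambda_0$ for a constant $\lambda_0$. All the laws $c_\xi\gamma_r\otimes c_{\xi'}\gamma_r\otimes\gamma_{d-2r}$ therefore belong to $\mathcal P(\lambda_0)$, and \eqref{eq:two} applies to them.

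\emph{Their entropies.} Exchanging the two halves of a cell in one coordinate preserves $b_j$ and reverses $\sigma_j$. Also $\int b_j=h^{r+2}$. Dropping $h^3$ from \eqref{eq:cell} changes $c_\xi\log c_\xi$ by $O(h^3\log(1/h))$. Hence, with $D_h$ independent of $\xi$,
\begin{equation}\label{eq:Dxi}
\KL{c_\xi\gamma_r}{\gamma_r}=D_h+h^{r+2}\sum_j\varphi(\xi_j)+O\bigl(h^3\log(1/h)\bigr),
\end{equation}
where $\varphi(x):=\frac12[(1+x)\log(1+x)+(1-x)\log(1-x)]$.

\emph{The priors.} Let $n:=2\lceil L\rceil$. Let $\nu_\pm$ be the law of $\cos\vartheta$ when $\vartheta$ has density $(1\pm\cos n\vartheta)/\pi$ on $[0,\pi]$. These two laws have the same moments of every order below $n$. The series $\log(1-\cos\vartheta)=-\log2-2\sum_{k\ge1}k^{-1}\cos k\vartheta$ gives, since $n$ is even,
\[
\nu_+[\varphi]-\nu_-[\varphi]=\frac2\pi\int_0^\pi\varphi(\cos\vartheta)\cos n\vartheta\,d\vartheta=\frac1{n-1}-\frac2n+\frac1{n+1}=\frac2{n(n^2-1)}.
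\]
Under the prior labelled $\pm$, draw the orbit values of $\xi$ from $\nu_\pm$ and those of $\xi'$ from $\nu_\mp$, all independently. Write $\EE_\pm$ for the expectation over the prior and the sample, and put
\[
\Delta:=h^{r+2}m^r\frac2{n(n^2-1)}\asymp N^{-2/(r+2)}L^{-3}.
\]
The middle term of \eqref{eq:Dxi} has standard deviation $O(h^{2+r/2})=O(h^3)$. Thus $\EE_\pm|D-D'\mp\Delta|=o(\Delta)$.

\emph{The two sample laws.} Each cell has probability $h^{r+2}+h^{r+3}$, whatever $\xi$ is. The cells of one orbit therefore have total probability at most $1/N$. Let $\Omega$ be the event that each orbit, in both blocks, receives fewer than $n$ observations. Then
\[
\Pr(\Omega^c)\le2m^r\binom Nn N^{-n}\le\frac{2m^r}{n!}\to0.
\]
The likelihood is a product of polynomials in the orbit values, and the degree of each is at most the number of observations in its orbit. The two prior mixtures of the sample law thus have the same density on $\Omega$. Their total variation distance is at most $\Pr(\Omega^c)$.

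For any estimator, put $\bar x:=x(\bar V)$. By \eqref{eq:two}, its expected excesses under the two priors add up to at least
\[
\Delta\bigl(\EE_+[1-\bar x]+\EE_-[\bar x]\bigr)-o(\Delta)\ge\Delta\bigl(1-\Pr(\Omega^c)\bigr)-o(\Delta).
\]
One of them is at least $\Delta/4$. This proves the theorem for $r\ge2$, where $\rho=2/(r+2)$.

\emph{The case $r=1$.} Let $\pz$ be Gaussian, with correlation $a$ between coordinates $1$ and $2$, correlation $a'$ between coordinates $3$ and $4$, and no other correlation. For $a,a'\in[1/2,3/5]$, this law belongs to $\mathcal P(1)$. It is a product in the eigenbasis of its covariance. In that basis, $M$ is diagonal with entries $f(1\pm a)$, $f(1\pm a')$ and $0$, where $f(s):=\frac12(s-1-\log s)$. Since $f(1-a)\ge f(1+a)$, inequality \eqref{eq:two} holds with $D=f(1-a)$, $D'=f(1-a')$ and $x(V)=V_1^2+V_2^2$.

Compare $(a,a')=(\frac12+\delta,\frac12)$ with $(\frac12,\frac12+\delta)$, where $\delta=c_1N^{-1/2}$. Then $|D-D'|\ge\delta/2$. The divergence between the two sample laws is $O(c_1^2)$, so their total variation distance is at most $1/2$ for small $c_1$. The argument above gives an expected excess of at least $\delta/8$ under one of them.
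\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Let $\{\cdot\}$ denote the fractional part. For $a\in(0,1/2)$ and integers $m\ge2$, let $\mu$ and $\mu'$ have densities
\[
1+a\prod_iw(y_i)\qquad\text{and}\qquad1+m^{-1}\prod_iw(\{my_i\})
\]
with respect to $\gamma_r$. Take $\pz=\mu\otimes\mu'\otimes\gamma_{d-2r}$. By symmetry, $\EE ZZ^\top=I$ and $C=\operatorname{diag}(\kappa I_r,\kappa'_mI_r,0)$. Here $\kappa=O(a^2)$, and $\kappa'_m$ has a finite positive limit by periodic averaging. Fix $a$ so small that $\kappa<\kappa'_m$ for all large $m$.

The leading eigenspace is then the second block. Its projection error is $D>0$, which does not depend on $m$. The first block has error $D'$, and bounding the KL divergence by the $\chi^2$ divergence gives $\Es\le D'\le m^{-2}$.

When $\EE ZZ^\top=I$, the majorant of \cite{Li} equals $\frac12\log\det(I+V_\perp^\top CV_\perp)$. By eigenvalue interlacing and the gap $\kappa<\kappa'_m$, it is minimized only at the leading eigenspace.
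\end{proof}

\end{document}
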